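# The Statistical Price of Rectangular Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data is needed to compute a policy together with a high-confidence lower bound on its return. This objective, the frequentist *percentile criterion*, is usually approached with robust MDPs (RMDPs) whose ambiguity sets are rectangular. When transitions are sampled independently, it suffices to control the error along the value function, and the sample complexity is linear in the number of states $S$. We show that this fails once the behavior policy may adapt to the data, even if it changes only once. Rectangular sets of *every* shape then need $\Omega(S^2H^3/\varepsilon^2)$ effective samples to reach loss $\varepsilon$, where $H$ is the effective horizon. The same bound holds for the policy of any algorithm that ignores the initial distribution and must compete with every well-covered policy. Both bounds are tight up to logarithms. We also construct a non-rectangular ambiguity set, and a linear programming algorithm for it, that needs only $\tilde O(SH^3/\varepsilon^2)$ effective samples under arbitrary adaptive data collection. The price of rectangularity is therefore a factor of $S$, up to logarithms.

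## 1 Introduction

A policy learned from logged data is easier to trust when it comes with a guarantee on its return. RMDPs provide one by planning against the worst model in an ambiguity set that probably contains the true model. For tractability, the set is nearly always *rectangular*, meaning that it constrains each state separately (Iyengar, 2005; Wiesemann et al., 2013).

The strength of the guarantee depends on the shape of the set. An $L_1$ confidence ball built from $n$ samples has radius of order $\sqrt{S/n}$. Behzadian et al. (2021) showed that the loss of an RMDP is controlled by the *span* of its ambiguity sets along the value function, and they reshaped the sets to reduce it. The potential gain is large, since a span of order $1/\sqrt n$ suffices in any one fixed direction. But the value function is itself estimated, and their frequentist bounds require a shape that is independent of the data. This leaves open how much the best shape can gain on data produced by a behavior policy.

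We answer this question for behavior policies that may change in response to what they observe. Such data are common: replay buffers, revised treatment protocols, and retrained controllers all produce them. Table 1 summarizes the answer.

| Type of guarantee | Independent transitions | Adaptive behavior policy |
|---|---|---|
| Valid in every state (includes rectangular RMDPs) | $SH^3/\varepsilon^2$ | $S^2H^3/\varepsilon^2$ (Theorem 4.2, Proposition 4.3) |
| Valid for the initial distribution | $SH^3/\varepsilon^2$ | $SH^3/\varepsilon^2$ (Theorem 3.2) |

*Table 1: Effective sample size needed for loss $\varepsilon$, up to logarithms. The first column and the lower bound in the second row are due to Rashidinejad et al. (2021) and Li et al. (2024).*

Our main contribution is the separation in the last column. The lower bound covers every way of constructing a rectangular confidence region, including optimized weights and sample splitting. It also has a counterpart that involves no guarantees. A policy computed without the initial distribution, as in pessimistic value iteration, pays the same factor of $S$. The upper bound shows that a set whose states share a single budget avoids this cost in polynomial time, with no independence or mixing assumptions.

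Section 2 describes the setting and earlier work. Section 3 constructs the coupled ambiguity set and the algorithm. Section 4 determines what rectangular sets can achieve, and Section 5 extends the lower bound to policies. The proofs are in Appendix A.

*Notation*: $\Delta^S$ is the probability simplex, $x_+=\max\{x,0\}$, and $x_-=(-x)_+$. Inequalities and squares of vectors are elementwise. For $p\in\Delta^S$, we write $\operatorname{Var}_p(z)=p^\top z^2-(p^\top z)^2$.

## 2 Framework and Related Work

Consider an MDP with $S$ states, $A$ actions, known rewards $r_{s,a}\in[0,1]$, initial distribution $p_0$, and discount factor $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. A transition function $P$ has rows $p_{s,a}\in\Delta^S$, and $P^\star$ is the true one. Policies are stationary and may be randomized. A policy $\pi$ has value function $v^\pi_P\in[0,H]^S$ and return $\rho(\pi,P)=p_0^\top v^\pi_P$. Its normalized state occupancy is $d^\pi_P(s)=H^{-1}\sum_{t\ge0}\gamma^t\,\mathbb P[S_t=s]$.

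**Data.** The dataset $D=(s_t,a_t,s'_t)_{t=1}^T$ is produced by a *logger*, which chooses $(s_t,a_t)$ from the earlier data and its own randomness. Given the past and this choice, $s'_t\sim p^\star_{s_t,a_t}$. This is the compliance condition of Jin et al. (2021). It includes independent samples, episodes, and a single trajectory of any history-dependent policy. Let $n_{s,a}$ be the number of samples of $(s,a)$. Let $\bar p_{s,a}$ be their empirical distribution, chosen arbitrarily if $n_{s,a}=0$.

We measure how well the data cover a deterministic policy $\pi$ by its *effective sample size*

$$
m^\pi=\min\Bigl\{\,n_{s,\pi(s)}\big/d^\pi_{P^\star}(s)\;:\;d^\pi_{P^\star}(s)>0\Bigr\}\le T .
$$

The ratio $T/m^\pi$ is the single-policy concentrability coefficient of the empirical data distribution.

**Percentile criterion.** A method maps $D$ to a policy $\hat\pi$ and a guarantee $\hat\rho$. It is *safe* if $\mathbb P[\hat\rho\le\rho(\hat\pi,P^\star)]\ge1-\delta$ for every $P^\star$ and every logger. This is the frequentist form of the criterion of Delage and Mannor (2010). The *loss* against a policy $\pi$ is $\rho(\pi,P^\star)-\hat\rho$.

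**Robust MDPs.** An RMDP with ambiguity set $\hat{\mathcal P}$ reports $\hat\rho=\max_\pi\min_{P\in\hat{\mathcal P}}\rho(\pi,P)$ and a maximizer $\hat\pi$. It is safe under the following standard condition.

**Assumption 1.** For every $P^\star$ and every logger, $\mathbb P[P^\star\in\hat{\mathcal P}]\ge1-\delta$.

A set is SA-rectangular if it is a product over state-action pairs, and S-rectangular if it is a product over states. In both cases the robust value function $\hat v$ satisfies $\hat\rho=p_0^\top\hat v$ and $\hat v\le v_P^{\hat\pi}$ for all $P\in\hat{\mathcal P}$ (Iyengar, 2005; Wiesemann et al., 2013). Under Assumption 1, a rectangular RMDP is therefore *statewise safe*:

$$
\hat\rho=p_0^\top\hat v,\qquad \mathbb P\bigl[\hat v\le v^{\hat\pi}_{P^\star}\bigr]\ge1-\delta. \tag{1}
$$

Our lower bound uses rectangularity only through (1).

**Related work.** Petrik and Russel (2019), Behzadian et al. (2021), and Lobo et al. (2023) tighten rectangular guarantees by exploiting the direction of the value function. For independent transitions, Li et al. (2024) show that pessimistic value iteration is statewise safe and minimax optimal up to logarithms. They use the leave-one-out technique of Agarwal et al. (2020), recently refined by Zurek and Chen (2026), and they handle independent episodes by subsampling. Rectangular confidence regions that remain valid under adaptive sampling are standard in exploration and verification (Jaksch et al., 2010; Kueffner et al., 2026). Madhow et al. (2023) study the evaluation of a fixed policy from adaptive data.

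Pessimism at the initial distribution only was developed by Xie et al. (2021) and Zanette et al. (2021), and analyzed for adaptive data by Nguyen-Tang and Arora (2023). It improves the known *upper* bounds under function approximation. We are not aware of an earlier lower bound showing that it is necessary, or of an algorithm with the optimal dependence on both $S$ and $H$ for arbitrary loggers.

Our upper bound combines known ingredients: coupled uncertainty (Mannor et al., 2016), linear programs with bounded density ratios (Zhan et al., 2022; Ozdaglar et al., 2023), and total variance bounds (Azar et al., 2013). Our lower bound is related in spirit to the dimension penalties in adaptive data analysis (Hardt and Ullman, 2014) and adaptive regression (Lattimore, 2023).

## 3 Coupled Ambiguity Sets for Percentile Optimization

This section constructs an ambiguity set that is valid for every logger and shows how to plan with it. A logger may align the value function with the sampling error of any one state, but it cannot do so for many states at once. We therefore let all states share one budget in each direction.

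For $p\in\Delta^S$ and a direction $z\in[0,1]^S$, define

$$
I_{s,a}(p,z)=n_{s,a}\cdot\max_{|\lambda|\le1}\Bigl\{\lambda\,(\bar p_{s,a}-p)^\top z-\lambda^2\operatorname{Var}_p(z)\Bigr\}\ge0 .
$$

For small errors, this is one quarter of the squared standardized error along $z$. The *coupled ambiguity set* with budget $\psi$ is

$$
\mathcal P^{\rm c}(\psi)=\Bigl\{P\;:\;\sum_s\max_a I_{s,a}(p_{s,a},z)\le\psi\ \text{ for all }z\in[0,1]^S\Bigr\}.
$$

It is convex and does not depend on $r$, $\gamma$, or $p_0$. The next lemma shows that a total budget of order $S$, up to logarithms, is sufficient.

**Lemma 3.1.** *The set $\mathcal P^{\rm c}(\psi)$ satisfies Assumption 1 when*

$$
\psi=S\log\bigl(A(2T+1)^2\bigr)+\log(1/\delta)+3. \tag{2}
$$

Non-rectangular RMDPs are intractable in general (Wiesemann et al., 2013), but we only need a solution that is accurate up to the statistical error. For $\kappa>0$, consider the following linear program in $u\in\mathbb R_+^{S\times A}$, where $u_{s,a}=0$ whenever $n_{s,a}=0$:

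$$
\begin{aligned}
L(\kappa)=\max_{u}\quad&\sum_{s,a}u_{s,a}r_{s,a}\\
\text{subject to}\quad&\sum_a u_{s,a}\le p_0(s)+\gamma\sum_{s',a'}u_{s',a'}\,\bar p_{s',a'}(s)&&\text{for all }s,\\
&\sum_{a:\,n_{s,a}>0}u_{s,a}/n_{s,a}\le\kappa&&\text{for all }s.
\end{aligned}\tag{3}
$$

The first constraint is the flow constraint of the empirical MDP, relaxed so that flow may be discarded. The second is a capacity constraint, which limits how much the solution relies on each sample.

> **Algorithm 1: Planning with a shared budget.**
> **Input:** dataset $D$ and budget $\psi$.
> 1. Solve (3) for $\kappa=2^{-j}$, $j=0,\dots,\lfloor\log_2T\rfloor$.
> 2. Choose the $\kappa$ that maximizes $L(\kappa)-10H\sqrt{\kappa\psi}$, and let $u$ be its solution.
> 3. Let $\hat\pi(a\mid s)\propto u_{s,a}$, with an arbitrary action where $\sum_a u_{s,a}=0$.
> 4. **Return** $\hat\pi$ and $\hat\rho=\bigl(L(\kappa)-10H\sqrt{\kappa\psi}\bigr)_+$.

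The following theorem bounds both the safety and the loss of this algorithm.

**Theorem 3.2.** *Let $\psi\ge1$. For every $P\in\mathcal P^{\rm c}(\psi)$, every deterministic policy $\pi$, and every $m\in(0,T]$, the output of Algorithm 1 satisfies*

$$
\rho(\hat\pi,P)\;\ge\;\hat\rho\;\ge\;\rho(\pi,P)-19\sqrt{\frac{H^3\psi}{m}}-H^2\sum_s\Bigl(d^\pi_P(s)-\frac{n_{s,\pi(s)}}m\Bigr)_+ . \tag{4}
$$

*In particular, take $\psi$ from (2). For every $P^\star$ and every logger, with probability at least $1-\delta$, all deterministic $\pi$ satisfy*

$$
\rho(\hat\pi,P^\star)\;\ge\;\hat\rho\;\ge\;\rho(\pi,P^\star)-19\sqrt{H^3\psi/m^\pi}.
$$

The proof is in Appendix A.1. The theorem shows that $m^\pi=\tilde O(SH^3/\varepsilon^2)$ suffices for loss $\varepsilon$, over the whole range $0<\varepsilon\le H$.

**Remark 3.3 (Independent transitions).** Suppose that the pairs $(s_t,a_t)$ are independent draws from $\mu$, and that $d^\pi_{P^\star}(s)\le C\mu(s,\pi(s))$ for all $s$. Then (4) gives loss at most $20\sqrt{2CH^3\psi/T}$ with probability $1-2\delta$ (Appendix A.1). This is the minimax rate up to logarithms (Rashidinejad et al., 2021; Li et al., 2024).

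## 4 Limits of Shape Optimization

This section shows that no rectangular set can match Theorem 3.2. We begin with an example in which an ordinary logger aligns the value function with the sampling error.

**Example 4.1.** A root state moves uniformly to one of $k$ leaves. At each leaf, one of two actions is good, and the learner does not know which. The logger samples the root $n\ll k$ times and then tests both actions thoroughly at the leaves it has seen. On the leaves, the pessimistic value function is nearly proportional to the indicator $z$ of the tested ones. At the root, $\bar p^\top z=1$ while $p^{\star\top}z\le n/k$. A set containing both $\bar p$ and $p^\star$ thus has span at least $1-n/k$ along $z$. For a direction fixed in advance, a span of order $n^{-1/2}$ would suffice.

In this example, the overfitting is visible in the data. One might hope to detect it and widen the ambiguity set only at the few states that are affected. The next theorem rules this out.

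The theorem uses very little adaptivity. A *two-batch logger* collects two batches of independent, fixed-length episodes from a fixed restart distribution. Each batch follows one stationary policy. The second policy may be chosen, possibly at random, after seeing the first batch.

**Theorem 4.2.** *There are absolute constants $c>0$ and $S_0$ with the following property. Let $S\ge S_0$, $A=3$, $\gamma\in[1/2,1)$, $m\ge1$, and $\delta\le1/20$. Consider any method, possibly randomized and given $r$, $\gamma$, and $p_0$, that satisfies (1) for every $P^\star$ and every two-batch logger. Then there are an MDP, an optimal policy $\pi^\star$, and a two-batch logger such that, with probability at least $1/2$,*

$$
m^{\pi^\star}\ge\max\Bigl\{m,\frac T{160}\Bigr\}\qquad\text{and}\qquad\rho(\pi^\star,P^\star)-\hat\rho\ge c\cdot\min\Bigl\{H,\ S\sqrt{H^3/m}\Bigr\}.
$$

*In particular, this holds for every SA-rectangular or S-rectangular RMDP that satisfies Assumption 1.*

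The proof is in Appendix A.2. It constructs one scenario in which the second policy is unrelated to the first batch. For each of $\Theta(S)$ states, it constructs another scenario in which the second policy is fitted to the sampling error of that state. The data have *exactly* the same distribution in all these scenarios. A statewise guarantee must therefore protect every state, although at most one is affected. The resulting loss is incurred in the first scenario, where the logger is not adaptive at all.

Theorem 4.2 is also a lower bound on spans. Suppose that an SA-rectangular set contains $P^\star$, and let $\beta_s$ be the range of $\gamma p^\top\hat v$ over its component at $(s,\pi^\star(s))$. Then

$$
\hat v_s\ge r_{s,\pi^\star(s)}+\gamma\,p^{\star\top}_{s,\pi^\star(s)}\hat v-\beta_s .
$$

Summing against the occupancy shows that $H\sum_sd^{\pi^\star}_{P^\star}(s)\beta_s$ is at least the loss. No choice of norm or weights can make this quantity smaller than the bound in the theorem.

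The bound is attained, up to logarithms, by a set that does not use the value function. Define the SA-rectangular set

$$
\mathcal P^{\rm r}(\psi)=\bigl\{P:\ I_{s,a}(p_{s,a},z)\le\psi\ \text{ for all }s,a\text{ and }z\in[0,1]^S\bigr\}.
$$

**Proposition 4.3.** *With $\psi$ from (2), the set $\mathcal P^{\rm r}(\psi)$ satisfies Assumption 1. Whenever it contains $P^\star$, its RMDP has loss at most $19\sqrt{H^3S\psi/m^\pi}$ against every deterministic policy $\pi$.*

See Appendix A.2 for the proof. Shape optimization can still help on particular problems, but it cannot improve this worst-case rate by more than logarithmic factors.

## 5 Limits of Dynamic Programming

This section drops the guarantee and asks only for a good policy. Dynamic programming computes one policy for all initial distributions, and this costs nothing when the model is known. With adaptive data, it costs a factor of $S$ in sample size.

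**Theorem 5.1.** *Let $c,S,A,\gamma,m$ be as in Theorem 4.2. Consider any possibly randomized algorithm that computes $\hat\pi$ from $D$, $r$, and $\gamma$, without being given $p_0$. Then there are an MDP, a deterministic policy $\pi$, and a two-batch logger such that, with probability at least $1/8$,*

$$
m^\pi\ge m\qquad\text{and}\qquad\rho(\pi,P^\star)-\rho(\hat\pi,P^\star)\ge c\cdot\min\Bigl\{H,\ S\sqrt{H^3/m}\Bigr\}.
$$

The proof is in Appendix A.3. The theorem applies to pessimistic value iteration and Q-learning with any penalties that do not depend on $p_0$. The comparator $\pi$ is well covered but need not be optimal, and the logger's restart distribution may differ from $p_0$.

The RMDP of Proposition 4.3 does not use $p_0$, so the bound is tight up to logarithms. Algorithm 1 uses $p_0$ and competes with the same comparators at the rate $\tilde O(\sqrt{SH^3/m})$.

## 6 Conclusion

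We determined, up to logarithms, the sample complexity of the percentile criterion under adaptive data collection. It is quadratic in the number of states for the best rectangular ambiguity set and linear for a set with a shared budget. Thus the decisive property of an ambiguity set is whether it couples the states.

The results are worst-case, the constants are not optimized, and we have not evaluated the algorithm empirically. The loggers in the lower bounds depend on $P^\star$, as an operator with outside knowledge might. The bounds hold even if the learner is told both behavior policies, but the rule that selected the second policy remains hidden. Whether knowing this rule removes the factor of $S$ is open.

## References

- Agarwal, Kakade, and Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- Azar, Munos, and Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
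- Behzadian, Russel, Petrik, and Ho (2021). Optimizing percentile criterion using robust MDPs. *AISTATS*. arXiv:1910.10786.
- Delage and Mannor (2010). Percentile optimization for Markov decision processes with parameter uncertainty. *Operations Research*.
- Hardt and Ullman (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.
- Iyengar (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- Jaksch, Ortner, and Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- Jin, Yang, and Wang (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Kueffner, Meggendorfer, Weininger, and Wienhöft (2026). Anytime-valid data-driven verification for MDPs. arXiv:2606.25797.
- Lattimore (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Li, Shi, Chen, Chi, and Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*. arXiv:2204.05275.
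- Lobo, Cousins, Zick, and Petrik (2023). Percentile criterion optimization in offline reinforcement learning. *NeurIPS*. arXiv:2404.05055.
- Madhow, Qiao, Yin, and Wang (2023). Offline policy evaluation for reinforcement learning with adaptively collected data. Preprint.
- Mannor, Mebel, and Xu (2016). Robust MDPs with k-rectangular uncertainty. *Mathematics of Operations Research*.
- Nguyen-Tang and Arora (2023). On sample-efficient offline reinforcement learning: Data diversity, posterior sampling, and beyond. *NeurIPS*. arXiv:2401.03301.
- Ozdaglar, Pattathil, Zhang, and Zhang (2023). Revisiting the linear-programming framework for offline RL with general function approximation. *ICML*.
- Petrik and Russel (2019). Beyond confidence regions: Tight Bayesian ambiguity sets for robust MDPs. *NeurIPS*. arXiv:1902.07605.
- Rashidinejad, Zhu, Ma, Jiao, and Russell (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*.
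- Wiesemann, Kuhn, and Rustem (2013). Robust Markov decision processes. *Mathematics of Operations Research*.
- Xie, Cheng, Jiang, Mineiro, and Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
- Zanette, Wainwright, and Brunskill (2021). Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*.
- Zhan, Huang, Huang, Jiang, and Lee (2022). Offline reinforcement learning with realizability and single-policy concentrability. *COLT*.
- Zurek and Chen (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## A Technical Results and Proofs

### A.1 Proofs of Results in Section 3

**Proof of Lemma 3.1.** For a deterministic $\pi$, $\lambda\in[-1,1]^S$, and $z\in[0,1]^S$, let

$$
F(\pi,\lambda,z)=\sum_sn_{s,\pi(s)}\Bigl[\lambda_s(\bar p_{s,\pi(s)}-p^\star_{s,\pi(s)})^\top z-\lambda_s^2\operatorname{Var}_{p^\star_{s,\pi(s)}}(z)\Bigr].
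$$

Then $P^\star\in\mathcal P^{\rm c}(\psi)$ exactly when $\sup F\le\psi$.

For fixed arguments, $F$ is the sum over $t$ of

$$
\mathbf 1\{a_t=\pi(s_t)\}\Bigl[\lambda_{s_t}\bigl(z_{s_t'}-p^{\star\top}_{s_t,a_t}z\bigr)-\lambda_{s_t}^2\operatorname{Var}_{p^\star_{s_t,a_t}}(z)\Bigr].
$$

Because $e^x\le1+x+x^2$ for $|x|\le1$, the exponential of each term has conditional mean at most one given the past and $(s_t,a_t)$. Hence $\mathbb E\,e^F\le1$.

Restrict the coordinates of $\lambda$ and $z$ to multiples of $1/T$. This leaves at most $(A(2T+1)^2)^S$ arguments. By Markov's inequality and the union bound, $F\le\psi-3$ at all of them with probability at least $1-\delta$.

Each bracket in $F$ is $3/2$-Lipschitz in $\lambda_s$ and $3$-Lipschitz in $z$ for the $L_\infty$ norm. Rounding to the grid therefore changes $F$ by at most $T\cdot(9/2)/(2T)<3$. ∎

We need three auxiliary results to prove Theorem 3.2. Throughout, $P\in\mathcal P^{\rm c}(\psi)$ is fixed.

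**Lemma A.1 (Weighted error).** *Suppose that $u\ge0$ vanishes where $n_{s,a}=0$ and satisfies the capacity constraint in (3). For every $v\in[0,H]^S$ and $\eta\in(0,1]$,*

$$
\sum_{s,a}u_{s,a}\bigl|(\bar p_{s,a}-p_{s,a})^\top v\bigr|\le\frac\eta H\sum_{s,a}u_{s,a}\operatorname{Var}_{p_{s,a}}(v)+\frac{H\kappa\psi}\eta .
$$

*Proof.* Take $z=v/H$ and $\lambda=\pm\eta$ in the definition of $I_{s,a}$. When $n_{s,a}>0$, this gives

$$
\bigl|(\bar p_{s,a}-p_{s,a})^\top v\bigr|\le\frac\eta H\operatorname{Var}_{p_{s,a}}(v)+\frac{H}{\eta}\cdot\frac{I_{s,a}(p_{s,a},z)}{n_{s,a}}.
$$

Multiply by $u_{s,a}$, sum, and use $\sum_{s,a}(u_{s,a}/n_{s,a})I_{s,a}\le\kappa\sum_s\max_aI_{s,a}\le\kappa\psi$. ∎

**Lemma A.2 (Safety).** *If $u$ is feasible in (3) and $\hat\pi(a\mid s)\propto u_{s,a}$, then $\rho(\hat\pi,P)\ge\sum_{s,a}u_{s,a}r_{s,a}-10H\sqrt{\kappa\psi}$.*

*Proof.* Let $u_s=\sum_au_{s,a}$, and let $f_s\ge0$ be the slack in the flow constraint, so that

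$$
\gamma\sum_{s',a'}u_{s',a'}\,\bar p_{s',a'}(s)=u_s+f_s-p_0(s). \tag{5}
$$

Summing over $s$ gives $\sum_su_s\le H$ and $\sum_sf_s\le1$. The claim is therefore trivial if $\kappa\psi>1$, and we assume that $\kappa\psi\le1$.

Let $v=v_P^{\hat\pi}$ and $W=\sum_{s,a}u_{s,a}\operatorname{Var}_{p_{s,a}}(v)$. We first bound $W$. The map $x\mapsto x^2/H$ is $2$-Lipschitz on $[0,H]$, so $\operatorname{Var}_p(v^2/H)\le4\operatorname{Var}_p(v)$. Hence

$$
\gamma\sum_{s,a}u_{s,a}\,p_{s,a}^\top v^2\overset{\text{(a)}}\le\gamma\sum_{s,a}u_{s,a}\,\bar p_{s,a}^\top v^2+\frac{\gamma W}2+8H^2\overset{\text{(b)}}\le\sum_su_sv_s^2+\frac{\gamma W}2+9H^2 .
$$

Here (a) is Lemma A.1 applied to $v^2/H$ with $\eta=1/8$, and (b) follows from (5).

Write $r_s=\sum_a\hat\pi(a\mid s)r_{s,a}$. Using $\gamma\ge\gamma^2$, Jensen's inequality, and the Bellman equation for $v$,

$$
\gamma\sum_{s,a}u_{s,a}(p_{s,a}^\top v)^2\ge\sum_su_s(v_s-r_s)^2\ge\sum_su_sv_s^2-2H^2 .
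$$

Subtracting the two bounds gives $\gamma W\le\gamma W/2+11H^2$, so $\gamma W\le22H^2$.

The Bellman equation and (5) also give

$$
\sum_{s,a}u_{s,a}r_{s,a}=\sum_su_sv_s-\gamma\sum_{s,a}u_{s,a}\,p_{s,a}^\top v=(p_0-f)^\top v+\gamma\sum_{s,a}u_{s,a}(\bar p_{s,a}-p_{s,a})^\top v .
$$

The first term is at most $\rho(\hat\pi,P)$. By Lemma A.1, the second is at most $22\eta H+H\kappa\psi/\eta$. Take $\eta=\sqrt{\kappa\psi/22}$ and note that $2\sqrt{22}<10$. ∎

**Lemma A.3 (Loss).** *Let $\pi$ be deterministic, $x_s=Hd_P^\pi(s)$, and $R=\sum_s(x_s-\kappa n_{s,\pi(s)})_+$. Then $L(\kappa)\ge\rho(\pi,P)-3H\sqrt{\kappa\psi}-HR$.*

*Proof.* Since $L(\kappa)\ge0$, we may assume that $\kappa\psi\le1/2$. We omit the action $\pi(s)$ from subscripts and set $w_s=\min\{x_s,\kappa n_s\}$.

Restrict (3) to vectors supported on the actions of $\pi$ with $u_s\le w_s$. All such vectors satisfy the capacity constraint. Dualizing the flow constraint of the restricted program gives

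$$
L(\kappa)\ge\min_{v\ge0}J(v),\qquad J(v)=p_0^\top v+\sum_sw_s\bigl(r_s+\gamma\bar p_s^\top v-v_s\bigr)_+ .
$$

Replacing $v$ by $\min\{v,H\}$ does not increase any term of $J$, because $1+\gamma H=H$. It thus suffices to bound $J(v)$ for $v\in[0,H]^S$.

Define $b_s=r_s+\gamma p_s^\top v-v_s\le H$ and

$$
B=\sum_sx_s(b_s)_-,\qquad E=\gamma\sum_sw_s\bigl|(\bar p_s-p_s)^\top v\bigr| .
$$

The flow equation $x=p_0+\gamma\sum_sx_sp_s$ implies that $\rho(\pi,P)=p_0^\top v+\sum_sx_sb_s$. Therefore

$$
J(v)\ge p_0^\top v+\sum_sx_s(b_s)_+-HR-E=\rho(\pi,P)+B-HR-E. \tag{6}
$$

To bound $E$, note that

$$
\gamma(p_s^\top v)^2\ge(v_s+b_s-r_s)^2\ge v_s^2-2H\bigl(1+(b_s)_-\bigr).
$$

The flow equation gives $\gamma\sum_sx_sp_s^\top v^2\le\sum_sx_sv_s^2$. Together, these yield

$$
\gamma\sum_sx_s\operatorname{Var}_{p_s}(v)\le2H^2+2HB.
$$

Since $w\le x$, Lemma A.1 now gives $E\le2\eta H+2\eta B+H\kappa\psi/\eta$. With $\eta=\sqrt{\kappa\psi/2}\le1/2$, we obtain $E\le B+3H\sqrt{\kappa\psi}$. Substituting into (6) proves the lemma. ∎

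**Proof of Theorem 3.2.** The first inequality in (4) follows from Lemma A.2 and $\rho\ge0$. The second is trivial when $m<H$. Otherwise $1/T\le H/m\le1$, so the algorithm tries some $\kappa\in[H/m,2H/m]$. For this $\kappa$, Lemma A.3 gives

$$
\hat\rho\ge\rho(\pi,P)-13H\sqrt{\kappa\psi}-HR .
$$

This implies (4), because $13\sqrt2<19$ and $R\le H\sum_s(d^\pi_P(s)-n_{s,\pi(s)}/m)_+$.

For the last claim, apply Lemma 3.1 and take $m=m^\pi$, for which the sum in (4) vanishes. The bound is vacuous when $m^\pi=0$. ∎

**Proof of Remark 3.3.** Take $m=T/(2C)$. For a set $U$ of states, let $n_U$ and $\mu_U$ be the total count and probability of the pairs $(s,\pi(s))$ with $s\in U$. Then

$$
\sum_s\bigl(m\,d^\pi_{P^\star}(s)-n_{s,\pi(s)}\bigr)_+\le\max_U\,(T\mu_U/2-n_U).
$$

Since $\mathbb E\,e^{-n_U}\le e^{-T\mu_U/2}$, the maximum is at most $S\log2+\log(1/\delta)\le\psi$ with probability at least $1-\delta$. The last term of (4) is then at most $H^2\psi/m$. The claim follows because the loss never exceeds $H$ and $\min\{H,H^2\psi/m\}\le\sqrt{H^3\psi/m}$. ∎

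### A.2 Proofs of Results in Section 4

Both lower bounds use the following construction. Let $k=\lfloor(S-4)/3\rfloor$, and choose $S_0$ so that $k\ge2000$. Set

$$
N=\max\bigl\{k^2,\lceil32m/H\rceil\bigr\},\qquad\alpha=\frac k{100\sqrt N}\le\frac1{100},\qquad y=\frac34-\frac\alpha8,\qquad G=\gamma^2H .
$$

Either $N=k^2$ or $N\le64m/H$. Since $k\ge S/4$ and $G\ge H/4$, there is an absolute constant $c>0$ such that

$$
G\alpha/64\ge c\cdot\min\bigl\{H,\ S\sqrt{H^3/m}\bigr\}. \tag{7}
$$

**The MDPs.** There are $k$ roots $i\in\{1,\dots,k\}$ and $2k$ leaves $(j,t)$, with $j\in\{1,\dots,k\}$ and $t=\pm1$. Four absorbing states, *win*, *draw*, *lose*, and *safe*, pay $1$, $1/2$, $0$, and $\gamma y$ per step. All other rewards are zero. Any remaining states are absorbing and unreachable.

The actions are $-1$, $0$, and $+1$. The transitions depend on signs $\sigma_{ij}\in\{\pm1\}$ and on a label $\theta_\ell\in\{-1,0,+1\}$ for each leaf $\ell$:

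- At root $i$, action $+1$ moves to leaf $\ell=(j,t)$ with probability $p_{i\ell}=(1+\alpha t\sigma_{ij})/(2k)$.
- At a root, action $0$ moves to *safe*. Action $-1$ moves to *lose* with probability $1/2$ and otherwise to a uniformly random leaf.
- At leaf $\ell$, action $0$ moves to *draw*. An action $a=\pm1$ moves to *win* if $a=\theta_\ell$ and to *lose* otherwise.

At a root, action $0$ has value $Gy$, and action $-1$ has value at most $G/2<Gy$. Let $q_i(\pi)$ be the value of taking $+1$ at root $i$ and then following $\pi$.

**The loggers.** Episodes start at a uniformly random root and last $\lceil H\rceil+2$ steps. The first batch $D_1$ has $N$ episodes. Its policy takes $+1$ at the roots and $0$ elsewhere.

The logger then chooses $\tau\in\{\pm1\}^k$, and we call the leaves $(j,\tau_j)$ *selected*. The second batch $D_2$ has $N'\ge N$ episodes. Its policy is uniform on $\{0,-1\}$ at the roots, uniform on $\{\pm1\}$ at the selected leaves, and $0$ elsewhere.

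Define

$$
X_i=\frac1k\sum_j\tau_j\sigma_{ij}.
$$

Action $+1$ at root $i$ reaches a selected leaf with probability $(1+\alpha X_i)/2$.

**The scenarios.** We define $k+1$ distributions over pairs of an MDP and a logger. In all of them, the $\sigma_{ij}$ are independent uniform signs.

*Scenario $0$.* The vector $\tau$ is uniform, independent of $\sigma$, and fixed before any data are collected. The selected leaves have independent uniform labels in $\{\pm1\}$. The other leaves have label $0$.

*Scenario $i\ge1$.* All leaves have independent uniform labels in $\{\pm1\}$, independent of $\sigma$. Let $h_j=\mathbb E[\sigma_{ij}\mid D_1]$, which is a fixed function of $D_1$. Independently for each $j$, the logger sets

$$
\tau_j=\begin{cases}\sigma_{ij}&\text{with probability }(\sigma_{ij}h_j)_+/(1+|h_j|),\\-\sigma_{ij}&\text{otherwise.}\end{cases}
$$

In words, it selects the leaf of each pair that is less likely from root $i$, with just enough exceptions to hide this choice. For each fixed $(\sigma,\theta)$, this is a two-batch logger.

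Let $\mathbb P_0,\dots,\mathbb P_k$ denote probabilities in these scenarios, including the method's own random seed.

**Lemma A.4 (Indistinguishability).** *The triple $(D_1,\tau,D_2)$ has the same law in all scenarios. Moreover, for each root $i$,*

$$
\mathbb P_0[X_i<-1/4]\le1/100,\qquad\mathbb P_i[X_i>-3/4]\le1/20 .
$$

*Proof.* The law of $(\sigma,D_1)$ is the same in all scenarios. The likelihood of $D_1$ factorizes over the signs $\sigma_{ij}$, so they remain independent given $D_1$.

Consider scenario $i$. Let $e$ be the sign of $h_j$, with $e=1$ if $h_j=0$. The event $\tau_j=-e$ requires $\sigma_{ij}=e$, and so

$$
\mathbb P_i[\tau_j=-e\mid D_1]=\frac{1+|h_j|}2\cdot\frac1{1+|h_j|}=\frac12 .
$$

The $\tau_j$ are conditionally independent. Thus $\tau$ is uniform and independent of $D_1$, as it is in scenario $0$. Given $(\sigma,D_1,\tau)$, the labels of the selected leaves are independent uniform signs in every scenario. The conditional law of $D_2$ depends only on these labels and $\tau$. This proves the first claim.

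In scenario $0$, $X_i$ has mean zero and variance $1/k$. Chebyshev's inequality gives $\mathbb P_0[X_i<-1/4]\le16/k\le1/100$.

For scenario $i$, let $Y_j$ be the number of transitions in $D_1$ from root $i$ to $(j,+1)$, minus the number to $(j,-1)$. Bayes' rule gives $h_j=\tanh(Y_j\operatorname{artanh}\alpha)$. Since $Y_j$ is an integer and $\tanh$ is subadditive on $\mathbb R_+$, we have $|h_j|\le\alpha|Y_j|$.

Given $\sigma$, the variable $Y_j$ is a sum of $N$ independent terms with mean $\alpha\sigma_{ij}/k^2$ and second moment $1/k^2$. Therefore

$$
\mathbb E\,h_j^2\le\frac{\alpha^2N}{k^2}+\Bigl(\frac{\alpha^2N}{k^2}\Bigr)^2=10^{-4}+10^{-8},
$$

and $\mathbb E|h_j|\le1/80$. Also $\mathbb P_i[\tau_j=\sigma_{ij}\mid D_1]=|h_j|/2$. The nonnegative variable $X_i+1$ thus has mean at most $1/80$, and Markov's inequality gives the last claim. ∎

**Lemma A.5 (Overfitting).** *Let the policy $\hat\pi$ and the event $\mathcal E$ be determined by $(D_1,\tau,D_2)$ and the random seed. For each root $i$,*

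$$
\mathbb P_i\bigl[\mathcal E\text{ and }q_i(\hat\pi)\le G(y-\alpha/16)\bigr]\ge\tfrac12\bigl(\mathbb P_0[\mathcal E]-\tfrac1{20}\bigr).
$$

*Proof.* In scenario $i$, a leaf $\ell$ has value

$$
\gamma H\Bigl(\tfrac12+\tfrac12\theta_\ell\bigl(\hat\pi(+1\mid\ell)-\hat\pi(-1\mid\ell)\bigr)\Bigr).
$$

Bounding this by $\gamma H$ at the selected leaves gives

$$
\frac{q_i(\hat\pi)}G\le\frac34+\frac{\alpha X_i}4+Z,\qquad Z=\frac12\sum_{\ell\text{ not selected}}p_{i\ell}\,\theta_\ell\bigl(\hat\pi(+1\mid\ell)-\hat\pi(-1\mid\ell)\bigr).
$$

Condition on $\sigma$, $D_1$, $\tau$, $D_2$, and the seed. This determines $\mathcal E$, $\hat\pi$, and $X_i$, while the labels in $Z$ remain independent uniform signs. Hence $Z\le0$ with conditional probability at least $1/2$.

If also $X_i\le-3/4$, then $q_i(\hat\pi)/G\le3/4-3\alpha/16=y-\alpha/16$. Finally, Lemma A.4 gives $\mathbb P_i[\mathcal E\text{ and }X_i\le-3/4]\ge\mathbb P_0[\mathcal E]-1/20$. ∎

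**Lemma A.6 (Coverage).** *Consider any MDP and logger from scenario $0$, with $p_0$ uniform on the roots. There is an optimal policy $\pi^\star$ with $m^{\pi^\star}\ge NH/32\ge m$ with probability at least $0.99$. The optimal value function satisfies $v_i^\star\ge G(y+\alpha/16)$ whenever $X_i\ge-1/4$.*

*Proof.* Let $\pi^\star$ take $\theta_\ell$ at the selected leaves, the better of $+1$ and $0$ at the roots, and $0$ elsewhere. This policy is optimal, and $q_i(\pi^\star)=G(3/4+\alpha X_i/4)$. This proves the claim about $v_i^\star$.

Consider the following $4k$ state-action pairs: $(i,+1)$ and $(i,0)$ at the roots, $(\ell,\theta_\ell)$ at the selected leaves, and $(\ell,0)$ at the other leaves. In one of the two batches, each is visited with probability at least $1/(16k)$ per episode. By the Chernoff bound, all are visited at least $N/(32k)$ times, except with probability

$$
4k\,e^{-N/(128k)}\le4k\,e^{-k/128}\le1/100 .
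$$

On this event, at least $N/32$ episodes reach each of *win*, *draw*, and *safe*. Each such episode then takes action $0$ there at least $H$ times. Under $\pi^\star$, every root and leaf has occupancy at most $1/(Hk)$, these three absorbing states have occupancy at most one, and no other state is reached. Hence $m^{\pi^\star}\ge NH/32$. ∎

**Proof of Theorem 4.2.** Let $p_0$ be uniform on the roots and let $N'=N$. Then $T\le2N(H+3)\le5NH$, so $NH/32\ge T/160$. Each scenario is a mixture of instances on which (1) holds, so (1) holds in each scenario.

Let $\mathcal E_i=\{\hat v_i>Gy\}$. If $q_i(\hat\pi)\le G(y-\alpha/16)$, then every action at root $i$ has value at most $Gy$. In that case $\mathcal E_i$ violates the inequality in (1). Lemma A.5 therefore gives

$$
\mathbb P_0[\mathcal E_i]\le2\delta+1/20\le0.15 .
$$

Call root $i$ *exceptional* if $\mathcal E_i$ occurs or $X_i<-1/4$. In scenario $0$, this has probability at most $0.16$. By Markov's inequality, more than half of the roots are exceptional with probability at most $0.32$. Thus, with probability at least $1-0.32-0.05-0.01>1/2$, three things hold together: at least half of the roots are not exceptional, $\hat v\le v^{\hat\pi}_{P^\star}\le v^\star$, and $m^{\pi^\star}\ge NH/32$.

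On this event, Lemma A.6 gives

$$
\rho(\pi^\star,P^\star)-\hat\rho=\frac1k\sum_i(v_i^\star-\hat v_i)\ge\frac12\cdot\frac{G\alpha}{16}.
$$

Some fixed $(\sigma,\tau,\theta)$ in scenario $0$ gives this event probability at least $1/2$. The theorem follows from (7). ∎

**Proof of Proposition 4.3.** Since $I_{s,a}\ge0$,

$$
\mathcal P^{\rm c}(\psi)\subseteq\mathcal P^{\rm r}(\psi)\subseteq\mathcal P^{\rm c}(S\psi).
$$

The first inclusion and Lemma 3.1 give Assumption 1. Let $(\pi',\rho')$ be the output of Algorithm 1 with budget $S\psi$. By the second inclusion and Theorem 3.2, $\rho(\pi',P)\ge\rho'$ for all $P\in\mathcal P^{\rm r}(\psi)$. The robust return is therefore at least $\rho'$. If $P^\star\in\mathcal P^{\rm r}(\psi)$, then (4) with $m=m^\pi$ gives $\rho'\ge\rho(\pi,P^\star)-19\sqrt{H^3S\psi/m^\pi}$. ∎

### A.3 Proof of Results in Section 5

**Proof of Theorem 5.1.** Use the construction of Appendix A.2 with $N'=kN$, and let $\mathcal E_i=\{\hat\pi(+1\mid i)>1/2\}$. Neither the data nor the algorithm depends on $p_0$, so we may choose $p_0$ according to the probabilities $\mathbb P_0[\mathcal E_i]$.

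*Case 1: $\mathbb P_0[\mathcal E_i]\ge1/3$ for some root $i$.* Take scenario $i$, let $p_0$ be concentrated on root $i$, and let $\pi$ always take action $0$. Its return is $Gy$.

The count of $(i,0)$ is binomial with mean $N/2$, so it is at least $N/4$ with probability at least $0.99$. Each of these visits is followed by at least $H$ samples of action $0$ at *safe*. Hence $m^\pi\ge NH/4\ge m$ on this event.

By Lemma A.5, with probability at least $(1/3-1/20)/2>0.14$, both $\mathcal E_i$ and $q_i(\hat\pi)\le G(y-\alpha/16)$ hold. Then $\rho(\hat\pi,P^\star)\le Gy-G\alpha/32$. The coverage and loss bounds hold together with probability at least $0.13>1/8$.

*Case 2: $\mathbb P_0[\mathcal E_i]<1/3$ for all roots.* Take scenario $0$, let $p_0$ be uniform on the roots, and let $\pi=\pi^\star$. Call root $i$ exceptional if $\mathcal E_i$ occurs or $X_i<-1/4$. By Markov's inequality and Lemma A.6, with probability at least

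$$
1-2(1/3+0.01)-0.01>1/8,
$$

at least half of the roots are not exceptional and $m^\pi\ge m$.

At a root that is not exceptional, $v_i^\star\ge G(y+\alpha/16)$, while $\hat\pi$ puts probability at least $1/2$ on actions of value at most $Gy$. The policy $\hat\pi$ thus loses at least $G\alpha/32$ there. Its loss at the other roots is nonnegative, so its return is at least $G\alpha/64$ below that of $\pi$.

In either case, some fixed MDP and logger in the scenario attain the stated probability. The theorem follows from (7). ∎
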